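# ONLINE VALUE ITERATION WITH COMMON RANDOM NUMBERS FOR CONTINUOUS-STATE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online value iteration for discounted MDPs with a compact state space in $\mathbb R^d$, finitely many actions, and a Lipschitz optimal Q-function. The algorithm follows one trajectory, calls a simulator once per action at the current state, and reuses random seeds on a multilevel schedule. Under a coverage condition on the trajectory, it converges uniformly with probability one, without exact expectations or any hypothesis on its iterates. Suppose also that balls of radius $r$ are reached with probability at least of order $r^d$, and that a common seed at states $s,s'$ gives next states at mean squared distance $O(|s-s'|^\theta)$, where $0\le\theta\le2$ and $\theta<d$. A schedule tuned to $\theta$ then has error $O((\ln t/t)^{1/(d+2-\theta)})$, and we prove that this order is minimax. For $\theta>0$ it beats the best rate possible with independent samples. Not knowing $\theta$ costs only logarithmic factors.

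## 1 INTRODUCTION

A Markov decision process (MDP) with a continuous state space can rarely be solved exactly. Its value function must be represented by finitely many numbers, and the expectations in its Bellman equation must usually be simulated. Fitted value iteration (Gordon 1995; Munos and Szepesvári 2008) does both on a batch of states chosen in advance. An online method has to work with whatever states a learning policy visits.

Yang et al. (2020) proposed such a method, adaptive asynchronous value iteration (AAVI), which combines shrinking-ball averaging with interpolation. Their theorem asserts uniform convergence with probability one and gives no rate. It takes the expectation at each visited state to be exact, and it assumes that the random interpolators are uniformly Lipschitz. Hu et al. (2024) developed a Q-learning counterpart, and Wang (2026) proved almost sure convergence of a kernel method to a smoothed fixed point. Rates are known for nearest-neighbor Q-learning, which uses only the transitions of the trajectory. Up to logarithms, Shah and Xie (2018) obtained $t^{-1/(d+3)}$ together with a lower bound of $t^{-1/(d+2)}$, and Zhao and Lai (2023) attained that bound. To our knowledge, theirs is the best online rate for stochastic Lipschitz models. Faster rates are available if the transition density can be evaluated (Rust 1997), and in some regimes if only the value of one state is required (Beck et al. 2025; Belomestny 2026).

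The exponent $1/(d+2)$ concerns independent samples, whereas a simulator can usually be rerun with the same random numbers. In this paper, we use that ability to strengthen the theorem of Yang et al. (2020). We keep their online setting but replace the update rule of AAVI, so that each exact expectation becomes a single simulator call. We assume a Lipschitz optimal Q-function and a trajectory that covers the state space, and we prove uniform convergence without their condition on the interpolators.

When coverage is comparable to volume, we also obtain rates. They depend on an exponent $\theta$ that measures how closely a common seed couples the transitions from nearby states. Table 1 lists three cases, each with the schedule tuned to $\theta$.

Table 1: Almost sure uniform error after $t$ steps.

| Simulator | $\theta$ | Dimension | Error |
|---|---|---|---|
| Arbitrary | 0 | $d\ge1$ | $O((\ln t/t)^{1/(d+2)})$ |
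| Acceptance-rejection, with a density as in Yang et al. (2020) | 1 | $d\ge2$ | $O((\ln t/t)^{1/(d+1)})$ |
| Lipschitz system equation | 2 | $d\ge3$ | $O((\ln t/t)^{1/d})$ |

Each rate, including its logarithm, is minimax over simulators with the given $\theta$, even among algorithms that choose states and seeds freely. In the worst case, the last rate cannot be improved by computing exact expectations at all visited states, as AAVI does.

The closest earlier idea is multilevel parametric integration (Heinrich 1998; Heinrich and Sindambiwe 1999), which Rosenbaum and Staum (2017) brought to simulation metamodeling. Gains of this kind for a static response surface are due to those authors. Fixed seeds were used in policy search by Ng and Jordan (2000), and progressive refinement in value iteration by Chow and Tsitsiklis (1991). The multilevel constructions just cited replicate runs at selected design points. Here the design is an uncontrolled, possibly nonstationary trajectory with no replication, and the response depends on the previous estimate. Our main device is to assign seeds to time steps at random, so that the multilevel sum telescopes exactly in expectation on every trajectory. This preserves the contraction of the Bellman operator.

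Section 2 describes the model. Section 3 gives the algorithm, its convergence analysis, and the lower bounds. Section 4 verifies the assumptions in two examples, and Section 5 concludes.

## 2 PROBLEM SETTING

Consider an MDP $(S,A,P,R,\beta)$. The state space $S\subset\mathbb R^d$ is compact with diameter $D>0$, the action set $A$ is finite, and $\beta\in(0,1)$. The reward $R$ is measurable, can be observed for every action at the current state, and satisfies $|R|\le R_{\max}$ for a known constant. Put $V_{\max}=R_{\max}/(1-\beta)$.

The kernel $P$ is unknown and need not have a density. It is available through a simulator, that is, a measurable map $F$ with $F(s,a,\xi)\sim P(\cdot|s,a)$. The *seed* $\xi$ stands for all random numbers used in one call, and its law does not depend on $(s,a)$. The algorithm treats $F$ as a black box but may reuse a seed.

The optimal value function and Q-function are the unique bounded solutions of

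$$Q^*(s,a)=R(s,a)+\beta\,\mathsf E[V^*(F(s,a,\xi))],\qquad V^*(s)=\max_aQ^*(s,a).\tag{1}$$

Both are bounded by $V_{\max}$. The goal is to estimate $V^*$ uniformly on $S$.

## 3 ALGORITHM DESCRIPTION AND CONVERGENCE ANALYSIS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, and $B(z,r)$ for an open ball. The letters $C,c$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

### 3.1 Algorithm Description

The algorithm runs in stages $k=1,2,\ldots$, and stage $k$ turns an approximator $V^{(k-1)}$ into $V^{(k)}$. A stage has levels $\ell=0,\ldots,L$, integers $n_\ell\ge2$, and thresholds $b_\ell\in(0,\infty]$. It consists of $M$ consecutive blocks of $N$ steps each, where

$$N=\sum_{\ell=0}^Ln_\ell2^\ell$$

and $M$ is the smallest odd integer that is at least $4\ln N$. These quantities depend on $k$, which we indicate when needed. Stage $k$ occupies the times $t_{k-1}<t\le t_k$, with $t_0=0$. It computes estimates on the set $\Lambda_k=\{s_0,\ldots,s_{t_{k-1}}\}$.

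Each block has its own independent seeds $\xi_\lambda$, indexed by the labels $\lambda=(\ell,i)$ with $1\le i\le n_\ell$. At time $t$ we independently toss a fair coin and draw a label $\lambda_t$, equal to $(\ell,i)$ with probability $2^\ell/N$. We then compute

$$y_t(a)=R(s_t,a)+\beta V^{(k-1)}\big(F(s_t,a,\xi_{\lambda_t})\big),\qquad a\in A.\tag{2}$$

A seed of level $\ell$ is therefore used at about $2^\ell$ states.

Let $T_\lambda$ be the set of times in the block with label $\lambda$, and let $T'_\lambda\subset T_\lambda$ be those at which the coin shows heads. At level $0$, set $T'_\lambda=\emptyset$ instead. Fix $z\in\Lambda_k$ and $a\in A$. For a set $T$ of times, let $Y(T)$ be the value $y_t(a)$ at the earliest $t\in T$ minimizing $|s_t-z|$, and let $Y(\emptyset)=0$. The block produces the estimates

$$Z_J=\sum_{\ell=0}^J\frac1{n_\ell}\sum_{i=1}^{n_\ell}\big[Y(T_{\ell,i})-Y(T'_{\ell,i})\big],\qquad 0\le J\le L.\tag{3}$$

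Each term in (3) can be maintained asynchronously with a shrinking ball. Its stored value is overwritten only when a new time joins its set and the new state is closer to $z$ than the stored one.

Let $U_J$ be the median of the $M$ values of $Z_J$ in the stage. Define

$$\hat U_0=U_0,\qquad \hat U_\ell=\text{the point of }[\hat U_{\ell-1}-b_\ell,\ \hat U_{\ell-1}+b_\ell]\text{ nearest to }U_\ell,\tag{4}$$

and set $\hat Q_k(z,a)=\hat U_L$.

---

**Algorithm 1** Multilevel Online Value Iteration

**Input:** a learning policy, an initial state $s_0$, and a schedule.

Set $V^{(0)}=0$ and $t=0$. For $k=1,2,\ldots$:

1. For each of the $M$ blocks, draw new seeds and repeat the following $N$ times.
   - Choose $a_t$ by the learning policy, generate $s_{t+1}\sim P(\cdot|s_t,a_t)$ with fresh randomness, and increase $t$ by one.
   - Draw a label and a coin, compute (2), and update the terms of (3).
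2. Compute $\hat Q_k$ on $\Lambda_k\times A$ by (4).
3. Let $V^{(k)}(s)$ be $\max_a\hat Q_k(z,a)$ truncated to $[-V_{\max},V_{\max}]$, where $z$ is the earliest point of $\Lambda_k$ nearest to $s$.

**Output:** $V_t=V^{(k)}$ for $t_k\le t<t_{k+1}$.

---

The learning policy may be randomized and nonstationary. It may use the trajectory and the results of completed blocks, but not the labels, coins, seeds, or values (2) of an unfinished block. For example, it may be greedy with respect to the latest $\hat Q_k$.

We use two schedules. Put $\bar\beta=(1+\beta)/2$ and $\eta=(3+\beta)/4$, so that $\beta<\bar\beta<\eta<1$.

**Schedule I** takes a parameter $\theta\in[0,\min\{2,d\}]$ and uses the standard multilevel allocation (Giles 2008). With $H=3600/(1-\beta)^2$ and $\delta_k=\eta^k$, set $b_\ell=\infty$ and

$$L=\lfloor d\log_2(1/\delta_k)\rfloor,\qquad \Gamma=\sum_{j=0}^L2^{j(d-\theta)/(2d)},\qquad n_\ell=\big\lceil H\Gamma\delta_k^{-2}\,2^{-\ell(d+\theta)/(2d)}\big\rceil.$$

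**Schedule II** depends only on $d$ and $\beta$:

$$L=\lceil k\log_2(1/\eta)\rceil,\qquad n_\ell=2^{L+1-\ell},\qquad b_\ell=(L+1)2^{-\ell/d}.$$

Here (4) limits the effect of levels that are too noisy, in the spirit of Lepskii (1990).

### 3.2 Convergence Result

Let $\mathcal F_t$ be the history of the algorithm through time $t$, before $a_t$ is chosen.

**Assumption 1** There is a constant $K$ such that $|Q^*(s,a)-Q^*(s',a)|\le K|s-s'|$ for all $s,s',a$.

**Assumption 2** There are an integer $\tau\ge1$ and a nondecreasing function $\varphi:(0,D]\to(0,1]$ such that, with probability one,

$$\mathsf P\big(s_{t+\tau}\in B(z,r)\mid\mathcal F_t\big)\ge\varphi(r)\quad\text{for all }t\ge0,\ z\in S,\ r\in(0,D].$$

**Assumption 3** There are constants $\sigma$ and $\theta\in[0,2]$ such that, for all $a$ and $s\ne s'$,

$$\mathsf E|F(s,a,\xi)-F(s',a,\xi)|^2\le\sigma^2|s-s'|^\theta.$$

**Assumption 4** Assumption 2 holds with $\varphi(r)=c_0r^d$ for some $c_0>0$.

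Assumption 1 makes $V^*$ Lipschitz with constant $K$. Every simulator satisfies Assumption 3 with $\theta=0$ and $\sigma=D$. Since $S$ is bounded, Assumption 3 for one exponent implies it for all smaller ones, so we may always take $\theta\le d$. Assumption 4 is needed only for rates. Section 4.1 relates these conditions to those of Yang et al. (2020).

**Theorem 1** *Let Assumptions 1–3 hold with $\theta\le\min\{2,d\}$, and put $\nu=d+2-\theta$.*

*(a) Under Schedule I with this $\theta$, $\|V_t-V^*\|\to0$ w.p.1.*

*(b) If Assumption 4 also holds, then for all $T\ge2$,*

$$\mathsf P\big(\|V_t-V^*\|>C\varepsilon_t\text{ for some }t\ge T\big)\le CT^{-c},\tag{5}$$

*where*

$$\varepsilon_t=\begin{cases}(\ln t/t)^{1/\nu}&\text{under Schedule I, if }\theta<d,\\ (\ln t)^{3/2}\,t^{-1/2}&\text{under Schedule I, if }\theta=d,\\ (\ln t)^{1+3/\nu}\,t^{-1/\nu}&\text{under Schedule II.}\end{cases}$$

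*In particular, $\|V_t-V^*\|=O(\varepsilon_t)$ w.p.1. The constants depend only on $d,D,|A|,\beta,R_{\max},K,\tau,c_0,\sigma$, and $\theta$.*

The proof uses two lemmas. The terms of (3) are dependent because the labels compete for time steps, and the first lemma shows that this costs only a constant factor. Its covariance bound is an instance of the tensorization of maximal correlation (Witsenhausen 1975).

**Lemma 1** *Let $\lambda_1,\ldots,\lambda_N$ be i.i.d. labels from a finite set, with probabilities $\pi_\lambda\in(0,1/2]$, and let $T_\lambda=\{j:\lambda_j=\lambda\}$. Let $\omega_\lambda$ be random elements independent of each other and of the labels. If each $\Delta_\lambda$ is a bounded function of $(T_\lambda,\omega_\lambda)$, then*

$$\operatorname{Var}\sum_\lambda\Delta_\lambda\le3\sum_\lambda\operatorname{Var}\Delta_\lambda.$$

*Proof.* For $E\subset\{1,\ldots,N\}$, let

$$\chi_{\lambda,E}=\prod_{j\in E}\frac{I\{\lambda_j=\lambda\}-\pi_\lambda}{\sqrt{\pi_\lambda(1-\pi_\lambda)}}.$$

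For fixed $\lambda$, these variables form an orthonormal basis of the functions of $T_\lambda$. Put $w_\lambda=\sqrt{\pi_\lambda/(1-\pi_\lambda)}\le1$. For $\lambda\ne\mu$, the expectation $\mathsf E[\chi_{\lambda,E}\chi_{\mu,E'}]$ is $(-w_\lambda w_\mu)^{|E|}$ if $E=E'$ and zero otherwise.

Given the labels, $\Delta_\lambda$ and $\Delta_\mu$ are independent. Their covariance is thus that of $\mathsf E[\Delta_\lambda|T_\lambda]$ and $\mathsf E[\Delta_\mu|T_\mu]$. Expanding in the two bases and applying the Cauchy–Schwarz inequality gives

$$|\operatorname{Cov}(\Delta_\lambda,\Delta_\mu)|\le w_\lambda w_\mu\sqrt{\operatorname{Var}\Delta_\lambda\operatorname{Var}\Delta_\mu}.$$

The covariances therefore sum to at most $(\sum_\lambda w_\lambda^2)\sum_\lambda\operatorname{Var}\Delta_\lambda$, and $\sum_\lambda w_\lambda^2\le2$. □

For the second lemma, let $e_k=\|V^{(k)}-V^*\|$, which is at most $2V_{\max}$. Set $\rho_{-1}=D$ and, for $\ell,J\ge0$,

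$$\rho_\ell^2=\int_0^D2r\,e^{-2^\ell\varphi(r)/(2\tau)}dr,\qquad u_J^2=\sum_{\ell=0}^J\frac1{n_\ell},\qquad v_J^2=\sum_{\ell=0}^J\frac{\rho_{\ell-1}^\theta}{n_\ell}.$$

**Lemma 2** *Let Assumptions 1–3 hold. Consider a block of stage $k$ with $N\ge\tau$, and fix $z\in\Lambda_k$, $a\in A$, and $J\le L$. Given the history before the block, with probability at least $8/9$,*

$$|Z_J-Q^*(z,a)|\le(\beta+15u_J)e_{k-1}+C(\rho_J+v_J).\tag{6}$$

*Proof.* Let $\mathcal H$ be the history before the block, and let $\mathcal G$ be generated by $\mathcal H$ and all states in the block. By the restriction on the learning policy, the labels, coins, and seeds of the block are independent of $\mathcal G$. Given $\mathcal G$, the set $T_{\ell,i}$ contains each time independently with probability $2^\ell/N$. Consequently, for $\ell\ge1$,

$$(T'_{\ell,i},\xi_{\ell,i})\text{ and }(T_{\ell-1,1},\xi_{\ell-1,1})\text{ have the same law given }\mathcal G.\tag{7}$$

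*Distances.* Let $\operatorname{dist}(T)=\min_{t\in T}|s_t-z|$, with $\operatorname{dist}(\emptyset)=D$. For $0<r\le D$,

$$\begin{aligned}\mathsf P(\operatorname{dist}(T_{\ell,i})\ge r\mid\mathcal H)&=\mathsf E\Big[\prod_t\Big(1-\frac{2^\ell}NI\{s_t\in B(z,r)\}\Big)\Bigm|\mathcal H\Big]\\&\le\Big(1-\frac{2^\ell\varphi(r)}N\Big)^{\lfloor N/\tau\rfloor}\le e^{-2^\ell\varphi(r)/(2\tau)}.\end{aligned}$$

For the first inequality, keep every $\tau$th factor and apply Assumption 2 successively. Integration, (7), and Jensen's inequality give, for all $\ell\ge0$,

$$\mathsf E[\operatorname{dist}(T_{\ell,i})^2|\mathcal H]\le\rho_\ell^2,\qquad \mathsf E[\operatorname{dist}(T'_{\ell,i})^\theta|\mathcal H]\le\rho_{\ell-1}^\theta.\tag{8}$$

*Bias.* Define $Y^*(T)$ in the same way as $Y(T)$, with $V^*$ replacing $V^{(k-1)}$ in (2). Then $|Y(T)-Y^*(T)|\le\beta e_{k-1}$. By (7), the conditional expectation of (3) telescopes:

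$$\mathsf E[Z_J|\mathcal G]=\mathsf E[Y(T_{J,1})|\mathcal G].$$

Averaging $Y^*(T_{J,1})$ over its seed gives $Q^*(\cdot,a)$ at the selected state, or zero if the set is empty. With $K'=\max\{K,V_{\max}/D\}$, it follows that

$$|\mathsf E[Z_J|\mathcal G]-Q^*(z,a)|\le\beta e_{k-1}+W,\qquad W=K'\,\mathsf E[\operatorname{dist}(T_{J,1})|\mathcal G].\tag{9}$$

By (8), $\mathsf E[W^2|\mathcal H]\le K'^2\rho_J^2$.

*Variance.* Let $g(s,\xi)=R(s,a)+\beta V^*(F(s,a,\xi))$. The difference $g(s,\xi)-g(s',\xi)$ has mean $Q^*(s,a)-Q^*(s',a)$ and variance at most $K^2\sigma^2|s-s'|^\theta$. Its second moment is thus at most $K^2(D^{2-\theta}+\sigma^2)|s-s'|^\theta$.

If $T'_\lambda\ne\emptyset$, the states selected from $T_\lambda$ and $T'_\lambda$ share a seed and lie within $2\operatorname{dist}(T'_\lambda)$ of each other. If $T'_\lambda=\emptyset$, then $|Y^*(T_\lambda)-Y^*(T'_\lambda)|\le V_{\max}$ and $\operatorname{dist}(T'_\lambda)=D$. Combining the two cases with (8) yields

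$$\mathsf E\big[(Y(T_{\ell,i})-Y(T'_{\ell,i}))^2\bigm|\mathcal H\big]\le C\rho_{\ell-1}^\theta+8e_{k-1}^2.$$

Without changing any distribution, we may give each label its own sequence of coins, one for each time. Apply Lemma 1 conditionally on $\mathcal G$, with $\omega_\lambda$ consisting of these coins and $\xi_\lambda$. For $X=Z_J-\mathsf E[Z_J|\mathcal G]$, we obtain

$$\mathsf E[X^2|\mathcal H]\le Cv_J^2+24u_J^2e_{k-1}^2.$$

The conditional $L^2$ norm of $W+|X|$ is therefore at most $C(\rho_J+v_J)+\sqrt{24}\,u_Je_{k-1}$. By Markov's inequality, $W+|X|$ exceeds three times this bound with probability at most $1/9$. Since $3\sqrt{24}<15$, (6) follows from (9). □

*Proof of Theorem 1.*

*Step 1: Stage sizes.* Under Schedule I, we have $\delta_k\le2^{-L/d}\le2\delta_k$. Bounding $\Gamma$ below by its last term gives

$$n_\ell\ge H\delta_k^{\theta-2}\,2^{(L-\ell)/2}.\tag{10}$$

Hence $u_L^2\le4/H$ and $\beta+15u_L\le\bar\beta$. Rounding up at most doubles each $n_\ell$, so $N_k\asymp\Gamma^2\delta_k^{-2}$. This is of order $\delta_k^{-\nu}$ if $\theta<d$, and of order $k^2\delta_k^{-2}$ if $\theta=d$. Under Schedule II, $N_k=(L+1)2^{L+1}\asymp k\eta^{-k}$. In every case,

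$$M_k\asymp\ln t_k\asymp k,\qquad t_k\asymp t_{k+1}\asymp kN_k.\tag{11}$$

From now on, $k$ is larger than a suitable constant.

*Step 2: Medians.* We use the median argument of Nemirovsky and Yudin (1983). Let $\mathcal E_k$ be the event that (6) holds with $U_J$ in place of $Z_J$ for all $z,a,J$. If a median violates the bound, so do more than half of the blocks. By Lemma 2 and successive conditioning, this has probability at most $2^M9^{-M/2}=(2/3)^M\le N_k^{-1.6}$. Thus

$$\mathsf P(\mathcal E_k^c)\le(t_{k-1}+1)|A|(L+1)N_k^{-1.6}\le CN_k^{-1/2}.\tag{12}$$

*Step 3: Interpolation.* Let $h_k=\sup_{s\in S}\min_{z\in\Lambda_k}|s-z|$. Maximization and truncation do not increase the error, so

$$e_k\le\max_{z\in\Lambda_k,\,a\in A}|\hat Q_k(z,a)-Q^*(z,a)|+Kh_k.\tag{13}$$

For $r\in(0,D]$, take a maximal $2r$-separated subset of $S$. The balls of radius $r$ around its points are disjoint, so Assumption 2 bounds their number by $1/\varphi(r)$. If all of them are visited by time $t_{k-1}$, then $h_k\le3r$. Therefore

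$$\mathsf P(h_k>3r)\le\varphi(r)^{-1}\exp\big(-\varphi(r)\lfloor t_{k-1}/\tau\rfloor\big).$$

Since $h_k$ is nonincreasing, $h_k\to0$ w.p.1. Under Assumption 4, choose $r$ with $\varphi(r)=4\tau\ln t_{k-1}/t_{k-1}$. By (11), outside an event of probability at most $1/t_{k-1}$,

$$h_k\le CN_k^{-1/d}\le C2^{-L/d}.\tag{14}$$

*Step 4: Schedule I.* Here $\hat U_L=U_L$. On $\mathcal E_k$, (13) gives

$$e_k\le\bar\beta e_{k-1}+C(\rho_L+v_L)+Kh_k.$$

Dominated convergence shows that $\rho_\ell\to0$. By (10),

$$v_L^2\le\delta_k^{2-\theta}\sum_{\ell=0}^L2^{-(L-\ell)/2}\rho_{\ell-1}^\theta\longrightarrow0.$$

Indeed, the sum tends to zero if $\theta>0$, while for $\theta=0$ it is bounded and $\delta_k^2\to0$. By (12) and the Borel–Cantelli lemma, $\limsup e_k\le\bar\beta\limsup e_k$ w.p.1. As $e_k$ is bounded, this proves (a).

Under Assumption 4, $\rho_\ell\le C2^{-\ell/d}$ for all $\ell\ge-1$. Hence

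$$v_L^2\le\frac{C\delta_k^2}{H\Gamma}\sum_{\ell=0}^L2^{\ell(d-\theta)/(2d)}\le C\delta_k^2.$$

Whenever $\mathcal E_k$ and (14) hold, we conclude that

$$e_k\le\bar\beta e_{k-1}+C\gamma_k,\tag{15}$$

where $\gamma_k=\delta_k$.

*Step 5: Schedule II.* Let Assumption 4 hold, and let $J$ be the largest integer with $(L+1)2^{J\nu/d}\le2^L$. Then $0\le J\le L$, because $\nu\ge d$. For $\ell\le J$, using $\theta\le d$,

$$u_\ell^2\le2^{\ell-L}\le\frac1{L+1},\qquad v_\ell^2\le C(L+1)2^{-L}2^{\ell(d-\theta)/d}\le C2^{-2\ell/d}.$$

So there is a constant $C_1$ such that, for large $k$ and on $\mathcal E_k$,

$$|U_\ell-Q^*(z,a)|\le\bar\beta e_{k-1}+C_12^{-\ell/d},\qquad 0\le\ell\le J.\tag{16}$$

For large $k$ we also have $b_\ell\ge C_12^{-(\ell-1)/d}$. Definition (4) implies

$$\min\{U_\ell,\hat U_{\ell-1}+b_\ell\}\le\hat U_\ell\le\max\{U_\ell,\hat U_{\ell-1}-b_\ell\}.$$

Induction on $\ell$ now shows that $\hat U_\ell$ also satisfies (16). The remaining levels contribute

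$$|\hat U_L-\hat U_J|\le\sum_{\ell>J}b_\ell\le C(L+1)2^{-J/d}.$$

By the maximality of $J$, we have $2^{-J/d}\le2((L+1)2^{-L})^{1/\nu}$. Together with (13) and (14), this gives (15) with $\gamma_k=k(k\eta^k)^{1/\nu}$.

*Step 6: Solving the recursion.* Under both schedules, $\gamma_{k+1}\ge\eta\gamma_k$ and $\gamma_k\ge\eta^k$. By (12) and (14), the recursion (15) holds for all $k>m$ outside an event of probability at most $Ce^{-cm}$. When it does,

$$e_k\le2V_{\max}\bar\beta^{\,k-m}+C\gamma_k\sum_{j\ge0}(\bar\beta/\eta)^j.$$

Define $\kappa\in(0,1)$ by $\bar\beta^{1-\kappa}=\eta$. For $k\ge m/\kappa$, we have $\bar\beta^{\,k-m}\le\eta^k$, and hence $e_k\le C\gamma_k$.

Step 1 shows that $\gamma_k\asymp\varepsilon_t$ for $t_k\le t<t_{k+1}$. Given a large $T$, choose $k_T$ with $t_{k_T}\le T<t_{k_T+1}$ and take $m=\lfloor\kappa k_T\rfloor$. Then $m\asymp\ln T$, and (5) follows. Enlarging $C$ covers the remaining values of $T$. □

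For $\theta=0$, the variance bound in Lemma 2 uses only the boundedness of $g$. In that case the theorem also holds if every call receives a fresh seed.

### 3.3 Optimality of the Rates

Take $S=[0,1]^d$, a single action, and the known reward $R(s)=2s^{(1)}-1$, where $s^{(1)}$ is the first coordinate. Let $\mathcal M$ be the class of such MDPs with a continuous transition density satisfying

$$\tfrac12\le p(u|s)\le\tfrac32,\qquad|p(u|s)-p(u|s')|\le|s-s'|.$$

These models meet the conditions that Yang et al. (2020) place on $R$ and $p$. By Proposition 1 below, they satisfy Assumptions 1, 2, and 4 with constants depending only on $d$ and $\beta$. Let $\mathcal M_\theta$ consist of the models in $\mathcal M$ equipped with a simulator that has a uniform seed on $[0,1]^{d+1}$ and satisfies Assumption 3 with $\sigma=1$.

**Theorem 2** *Fix $d$, $\beta$, and $\theta\in[0,2]$. There is $c>0$ such that the following hold for all sufficiently large $t$.*

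*(a) Let a randomized algorithm compute $\hat V$ from at most $t$ evaluations of $F$ at adaptively chosen states and seeds. For some member of $\mathcal M_\theta$,*

$$\mathsf P\big(\|\hat V-V^*\|\ge c(\ln t/t)^{1/(d+2-\theta)}\big)\ge\tfrac12.$$

*(b) Let a randomized algorithm compute $\hat V$ from a trajectory $s_0,\ldots,s_t$ and the exact densities $p(\cdot|s_0),\ldots,p(\cdot|s_t)$. For some member of $\mathcal M_2$,*

$$\mathsf P\big(\|\hat V-V^*\|\ge c(\ln t/t)^{1/d}\big)\ge\tfrac12.$$

*Proof.* We reduce estimation to the recovery of many signs. The logarithm in (a) is the familiar cost of reading all bits from noisy queries (cf. Feige et al. 1994).

Partition $S$ into $G=q^d$ cubes of side $2h=1/q$, with centers $z_j$. Let $\psi_j(s)=(1-|s-z_j|/h)^+$. For $w\in[-1,1]^G$, define

$$m_w(s)=\frac h2\sum_jw_j\psi_j(s),\qquad p_w(u|s)=1+m_w(s)R(u).$$

The function $m_w$ is $1/2$-Lipschitz and bounded by $1/4$, so the model belongs to $\mathcal M$. With $I_w=\int V^*R$, equation (1) reads

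$$V^*(s)=R(s)+\beta\int V^*+\beta I_wm_w(s).$$

Multiplying by $R$ and integrating gives $I_w=1/3+\beta I_w\int m_wR$. Since $|\int m_wR|\le1/8$, we get $I_w\ge1/4$. Also $m_w(0)=0$, so

$$(V^*-R)(z_j)-(V^*-R)(0)=\beta I_whw_j/2.$$

Guess the sign of $w_j$ by substituting $\hat V$ for $V^*$ on the left. If all $|w_j|\ge1/4$ and $\|\hat V-V^*\|<\beta h/64$, then every guess is correct. In both parts, let $\alpha_1,\ldots,\alpha_G$ be independent uniform signs.

*Part (a).* Put $\nu=d+2-\theta$, $q=\lceil(24t/\ln t)^{1/\nu}\rceil$, and $\mu=h^{1-\theta/2}/2\le1/2$. Given $\alpha$, draw a table of independent signs $\zeta_{ij}$ with means $\mu\alpha_j$, for $i\le n$ and $j\le G$. Set

$$g_i(s)=\tfrac12h^{\theta/2}\sum_j\zeta_{ij}\psi_j(s),\qquad\Phi_g(x)=x+g(x^2-x)\quad(0\le x\le1).$$

For a seed $(\xi_0,\ldots,\xi_d)$, use $\xi_0$ to select a uniform row $i$, and define

$$F(s,\xi)=\big(\Phi_{g_i(s)}^{-1}(\xi_1),\xi_2,\ldots,\xi_d\big).$$

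For $|g|\le1/2$, we have $\Phi_g'\ge1/2$ and $|\partial_g\Phi_g|\le1/4$. Thus $\Phi_g^{-1}$ is $1/2$-Lipschitz in $g$, and

$$|F(s,\xi)-F(s',\xi)|\le\tfrac14h^{\theta/2}\min\{2,|s-s'|/h\}\le|s-s'|^{\theta/2}.$$

The density of $F(s,\xi)$ is given by the formula for $p_w$, with $w_j=(2\mu n)^{-1}\sum_i\zeta_{ij}$. Let $\mathcal A$ be the event that $|w_j-\alpha_j/2|\le1/4$ for all $j$, and choose $n$ so large that $\mathsf P(\mathcal A)\ge7/8$. On $\mathcal A$, the instance is in $\mathcal M_\theta$, and each $w_j$ has sign $\alpha_j$ and modulus at least $1/4$.

An evaluation of $F$ depends on at most one table entry, whose position is determined by the query. Reveal that entry to the algorithm. Let $\Sigma_j$ be the sum of the revealed entries in column $j$, each position counted once. Given the observations, the signs $\alpha_j$ are independent, with log-odds $\Sigma_j\ln\frac{1+\mu}{1-\mu}$. Let $x_j$ be the absolute value of these log-odds, and let $\bar x$ be the average of the $x_j$. By Jensen's inequality, the conditional probability of guessing all signs is at most

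$$\prod_j(1+e^{-x_j})^{-1}\le\Big(\sum_je^{-x_j}\Big)^{-1}\le e^{\bar x}/G.\tag{17}$$

Given $\alpha$ and the past, a newly revealed entry of column $j$ has mean $\mu\alpha_j$. Hence $\mathsf E\sum_j\alpha_j\Sigma_j\le\mu t$. Given the observations, the mean of $\alpha_j\Sigma_j\ln\frac{1+\mu}{1-\mu}$ is $x_j\tanh(x_j/2)\ge x_j-1$. Since $\ln\frac{1+\mu}{1-\mu}\le4\mu$, it follows that

$$\mathsf E\bar x\le1+4\mu^2t/G=1+2^dh^\nu t\le1+(\ln t)/24.$$

Moreover, $\ln G\sim(d/\nu)\ln t$ and $d/\nu\ge1/3$. Apply Markov's inequality to $\bar x$ at $(\ln G)/2$. By (17), all guesses equal $\alpha_j$ with probability at most

$$2\,\mathsf E\bar x/\ln G+G^{-1/2}\le\tfrac14+o(1)\le\tfrac38.$$

Therefore, with probability at least $1/2$, the event $\mathcal A$ occurs and the error is at least $\beta h/64$. Averaging over tables gives a fixed instance in $\mathcal M_\theta$ with the stated property.

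*Part (b).* Take $q=\lceil(24t/\ln t)^{1/d}\rceil$ and $w=\alpha$. The simulator above, with $\theta=2$ and the single row $\zeta_{1j}=\alpha_j$, places this instance in $\mathcal M_2$.

Let $X_t$ be the number of cubes not visited by time $t$, so that $X_0=G-1$. The likelihood of the observations involves only the signs of visited cubes. All guesses are therefore correct with probability at most $\mathsf E2^{-X_t}\le\mathsf E(1+X_t)^{-1}$. The next state enters a new cube with conditional probability at most $3X_t/(2G)$, which gives

$$\mathsf E\frac1{1+X_{t+1}}\le\Big(1+\frac3{2G}\Big)\mathsf E\frac1{1+X_t}.$$

The success probability is thus at most $e^{3t/(2G)}/G\le t^{1/16}/G\to0$. Averaging over $\alpha$ completes the proof. □

Algorithm 1 uses $(|A|+1)t$ transitions by time $t$, counting those of the trajectory. Part (a) therefore shows that Schedule I has the minimax order whenever $\theta<d$, and is within a factor $\ln t$ of the lower bound when $\theta=d$.

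The case $\theta=0$ also covers every method based on independent transitions, because the output law of such a method depends only on $p$. No such method can beat $(\ln t/t)^{1/(d+2)}$ uniformly over $\mathcal M$. Part (b) applies to AAVI with any interpolator, radii, and learning rates.

## 4 EXAMPLES

We now verify the assumptions analytically for two families of models.

### 4.1 Models with a Lipschitz Transition Density

Yang et al. (2020) assume that $R(\cdot,a)$ is $K_R$-Lipschitz and that $P$ has a positive, continuous density satisfying

$$|p(u|s,a)-p(u|s',a)|\le K_p(u)|s-s'|,\qquad\bar K_p=\int_SK_p(u)\,du<\infty.$$

We also require every ball centered in $S$ to meet $S$ in positive volume. This is implicit in their setting, since otherwise part of $S$ is almost surely never entered.

**Proposition 1** *Under these conditions, Assumptions 1 and 2 hold for every learning policy. Assumption 4 holds if $\operatorname{vol}(S\cap B(z,r))\ge cr^d$ for all $z\in S$ and $r\le D$, and in particular if $S$ is convex. Acceptance-rejection with uniform proposals and a fixed bound $\bar p\ge\sup p$ satisfies Assumption 3 with $\theta=1$.*

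*Proof.* Equation (1) gives Assumption 1 with $K=K_R+\beta V_{\max}\bar K_p$. For Assumption 2, take $\tau=1$ and

$$\varphi(r)=(\min p)\inf_{z\in S}\operatorname{vol}(S\cap B(z,r)).$$

To see that this is positive, cover $S$ by finitely many balls of radius $r/2$ centered in $S$. Each $B(z,r)$ contains one of them. If $S$ is convex, contracting it toward $z$ shows that $\operatorname{vol}(S\cap B(z,r))\ge(r/D)^d\operatorname{vol}(S)$.

The acceptance-rejection seed is a sequence of independent uniform points $(u_i,y_i)$ in $S\times[0,\bar p]$. The output is the first $u_i$ with $y_i\le p(u_i|s,a)$. As in the correlated sampling of Kleinberg and Tardos (2002), consider the first point accepted at either $s$ or $s'$. The outputs agree if it is accepted at both. They therefore differ with probability at most

$$\frac{\int|p(u|s,a)-p(u|s',a)|\,du}{\int\max\{p(u|s,a),p(u|s',a)\}\,du}\le\bar K_p|s-s'|.$$

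This gives Assumption 3 with $\theta=1$ and $\sigma^2=D^2\bar K_p$. □

Theorem 1(a) with $\theta=0$ thus gives almost sure uniform convergence for these models with any simulator. If $S$ is convex, $d\ge2$, and the simulator is the one above, Schedule I with $\theta=1$ has error $O((\ln t/t)^{1/(d+1)})$. This applies to all of $\mathcal M$, where independent sampling is limited to the exponent $1/(d+2)$.

### 4.2 Multi-Dimensional Queueing Control Example

Consider a variant of the admission control problem of Yang et al. (2020), with $d$ parallel queues and workloads $w\in[0,b]^d$. Action $0$ rejects an arrival, and action $j$ sends it to queue $j$. The next workloads are

$$F_j(w,a,\xi)=\min\big\{b,\ (w_j+\xi_j+\xi_0I\{a=j\})^+\big\},\qquad j=1,\ldots,d.$$

Here $\xi_0\ge0$ is the arrival's service requirement, and $\xi_j$ is the background work at queue $j$ minus its capacity in that period. Suppose that $(\xi_1,\ldots,\xi_d)$ is independent of $\xi_0$ and has a positive continuous density on $\mathbb R^d$. Let the reward be $K_R$-Lipschitz in $w$.

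The kernel puts mass on the boundary, so it has no density and the theorem of Yang et al. (2020) does not apply. However, $F(\cdot,a,\xi)$ is $1$-Lipschitz for every seed, which gives Assumption 3 with $\theta=2$. Induction along exact value iteration then gives Assumption 1 with $K=K_R/(1-\beta)$. On the open cube, the kernel dominates a fixed positive multiple of Lebesgue measure, as one sees by restricting $\xi_0$ to a bounded set of positive probability. Hence Assumption 4 holds for every learning policy.

With $\theta=\min\{2,d\}$, Schedule I has error $O((\ln t/t)^{1/d})$ for $d\ge3$ and $O((\ln t)^{3/2}t^{-1/2})$ for $d\le2$. For two queues, the exponent is $1/2$, compared with the general guarantee of $1/4$ for independent samples.

## 5 CONCLUSIONS

For MDPs with a Lipschitz optimal Q-function and a covering trajectory, one simulator call per action at each step suffices for almost sure uniform convergence. Under Assumptions 1–4 with $\theta<d$, reusing seeds on a tuned schedule gives the minimax order $(\ln t/t)^{1/(d+2-\theta)}$. For Lipschitz system equations in three or more dimensions, this equals the best worst-case order attainable with exact expectations at the visited states.

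These guarantees concern Algorithm 1, not the original AAVI iterates. They count simulator calls rather than arithmetic or memory. The constants, including their dependence on $\beta$, have not been optimized, and we report no numerical experiments. The exact logarithmic factor remains undetermined here when $\theta\ge d$, which can occur only for $d\le2$.
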